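# Preconditioning ill-conditioned Toeplitz matrices in Cauchy algebras: a threshold and a sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebras diagonalized by real orthogonal Cauchy-like matrices are known to fail the Korovkin test for Toeplitz approximation. We ask whether they still contain good preconditioners for ill-conditioned Toeplitz matrices. For a symbol comparable to $|t|^\alpha$, $\alpha>0$, let $\kappa_n$ be the infimum of the preconditioned condition numbers over all these algebras of order $n$. We prove that $\kappa_n$ is bounded if and only if $\alpha<1$. For $1<\alpha\le2$ we show that $\kappa_n$ equals $n^{2\alpha(\alpha-1)/(3\alpha-1)}$ up to logarithmic factors. For the discrete Laplacian this is $n^{4/5}$.

## 1 Introduction

A real orthogonal matrix $K$ is Cauchy-like if $K_{jk}=v_jw_k/(x_j-y_k)$ with distinct real nodes $x_j,y_k$. For given nodes, such a matrix exists exactly when they interlace [2]. We call the set $\mathbb A(K)$ of matrices diagonalized by $K$ a Cauchy algebra.

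Let $T_n(f)$ be the Toeplitz matrix generated by $f$, and let $\mathcal P_K$ be the Frobenius projection onto $\mathbb A(K)$, in the sense of [3]. Fasino, Furchì, Loi and Serra-Capizzano [1] proved that every sequence of Cauchy algebras fails the Korovkin test. In particular, $T_n(\cos t)-\mathcal P_{K_n}(T_n(\cos t))$ is never clustered at zero.

Clustering is not necessary for fast convergence of the conjugate gradient method, since a bounded condition number suffices. We therefore study
$$
\kappa_n(f)=\inf\bigl\{\operatorname{cond}(P^{-1}T_n(f)) : K\text{ orthogonal Cauchy-like},\ P\in\mathbb A(K),\ P>0\bigr\},
$$
where $\operatorname{cond}$ is the ratio of the extreme eigenvalues. Throughout, we assume
$$
c|t|^\alpha\le f(t)\le C|t|^\alpha\quad\text{on }[-\pi,\pi],\qquad \alpha>0. \tag{1}
$$
Without preconditioning, the condition number has order $n^\alpha$. Our results are the following.

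| Order of the zero | Behaviour of $\kappa_n(f)$ |
|---|---|
| $0<\alpha<1$ | bounded |
| $\alpha=1$ | tends to infinity, and is $O(\log^2n)$ |
| $1<\alpha\le2$ | between $cn^\gamma/\log^4n$ and $Cn^\gamma\log^2n$, where $\gamma=\frac{2\alpha(\alpha-1)}{3\alpha-1}$ |
| $\alpha>2$ | at least $cn^{\alpha/3}$ |

For comparison, the sine transform algebra gives bounded condition numbers for all $\alpha\le2$ [4, 5]. Obstructions for algebra preconditioners are known in the multilevel setting [6]. The obstruction in [1] is additive and gives no growing lower bound on $\kappa_n(f)$.

The upper bounds for $\alpha\le1$ combine the known stability of the Haar basis [7] with the fact that this basis is a limit of Cauchy-like transforms. The main contributions are the lower bounds, which hold for all nodes in any order, and the construction that matches them for $1<\alpha\le2$.

Section 2 collects the properties of Cauchy-like matrices that we need. Section 3 contains the bounds, and Section 4 lists some open problems.

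## 2 Cauchy-like matrices

We denote the columns of $K$ by $u_k$ and their entries by $u_k(j)$. For $\psi\in\mathbb R^n$ we put $\hat\psi_k=u_k^T\psi$.

### 2.1 Limits and localization

Let $z$ be a nonzero multiple of one column. We call it the *pivot*. A Möbius change of variable sending the pole of that column to infinity gives
$$
u_k(j)=z_j\Gamma_k(x_j),\qquad \Gamma_k(x)=\frac{w_k}{x-y_k}, \tag{2}
$$
except that $\Gamma_k$ is constant for the pivot column. The $n-1$ poles separate the $n$ nodes. We may still change $x$ by an affine map, so we may take $x_j$ proportional to $z_j/u_l(j)$ for any other column $u_l$. Conversely, an orthogonal matrix of the form (2) with distinct nodes is Cauchy-like.

Let $\mathcal C$ be the closure, in each size, of the set of orthogonal Cauchy-like matrices. It is invariant under row and column permutations. By continuity, $\kappa_n(f)$ does not change if we allow $K\in\mathcal C$.

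**Lemma 2.1.** *(i) Any one or two orthonormal vectors are columns of a matrix in $\mathcal C$.*

*(ii) If $K_1,K_2\in\mathcal C$ have sizes $p,q$, then $(K_1\oplus I_{q-1})(I_{p-1}\oplus K_2)\in\mathcal C$.*

*Proof.* (i) By density, consider orthonormal $z,u$ with nonzero entries and distinct ratios $x_j=z_j/u(j)$. The function $\sum_j z_j^2/(x_j-y)$ has one zero between any two consecutive nodes. By partial fractions, the vectors $(z_j/(x_j-y))_j$ given by these zeros are orthogonal to each other and to $z$. One zero is $y=0$, and it gives $u$.

(ii) We may assume that $K_1$ has the form (2) with last column $z$, and that $(K_2)_{jk}=v'_jw'_k/(x'_j-y'_k)$ with $x'_1=0$. In $K_2$, replace the first row by $p$ rows with nodes $\varepsilon x_j$ and weights $z_jv'_1$. Add $p-1$ columns with nodes $\varepsilon y_k$ and weights $\varepsilon w_k/v'_1$. The resulting Cauchy-like matrix $B$ tends to the stated product as $\varepsilon\to0$.

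For small $\varepsilon$ the nodes interlace, so a positive diagonal scaling $\tilde B$ of $B$ is orthogonal. It satisfies $\tilde B_{jk}^2=B_{jk}(B^{-1})_{kj}$ and has the signs of $B$. Hence it has the same limit. $\square$

Think of a matrix in $\mathcal C$ as a gate, with rows as inputs and columns as outputs. By (ii), every tree-shaped network of gates belongs to $\mathcal C$.

**Lemma 2.2.** *Any $m$ columns $u_1,\dots,u_m$ of an orthogonal Cauchy-like matrix satisfy $\sum_j\max_{k\le m}u_k(j)^2\ge m/(16e)$.*

*Proof.* Let $M(B)$ be the largest modulus of a permutation product of $B$. The proof of [1, Lemma 3.6] shows that $|\det B|\le4^mM(B)$ for an $m\times m$ Cauchy matrix with interlacing nodes. We first remove the interlacing assumption.

Let $h(s)$ be the number of $x$-nodes minus the number of $y$-nodes to the left of $s$. A node has level $l$ if $h$ jumps there between $l-1$ and $l$. The nodes of level $l$ interlace and define a square submatrix $B_l$.

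For $l>l'$, the sets $\{h\ge l\}$ and $\{h<l'\}$ are disjoint unions of arcs of the projective line. An arc of the first and an arc of the second have endpoints in the cyclic order $x,y,y',x'$. They contribute to Cauchy's determinant formula the factor
$$
\frac{|x-x'|\,|y-y'|}{|x-y'|\,|y-x'|}<1 .
$$
Thus $|\det B|\le\prod_l|\det B_l|\le4^mM(B)$.

This inequality is invariant under diagonal scaling. The Cauchy–Binet formula now gives $1\le16^m\bigl(\sum_j\max_{k\le m}u_k(j)^2\bigr)^m/m!$. $\square$

### 2.2 Herglotz functions and consecutive rows

Fix a pivot and the form (2). For $\psi\in\mathbb R^n$ and $\operatorname{Im}\zeta>0$, define
$$
G_\psi(\zeta)=\sum_i\frac{z_i\psi_i}{x_i-\zeta},\qquad
\delta_{ij}(\psi)=\sum_k|\hat\psi_k|\,|u_k(i)-u_k(j)|,\qquad \delta_j=\delta_{j,j+1}.
$$
The numbers $\delta_{ij}$ do not depend on the pivot. Let $\Omega_{ij}$ be the open upper semicircle with endpoints $x_i,x_j$. We call $\Omega_j=\Omega_{j,j+1}$ the arc of *step* $j$.

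**Lemma 2.3.** *For each $\zeta\in\Omega_j$ there is $W\in\mathbb C$ such that $|WG_\psi(\zeta)-\psi_j|\le\delta_j(\psi)$ for all $\psi$.*

*Proof.* Orthogonality to $z$ and partial fractions give $G_{u_k}=\Gamma_kG_z$. Write $\zeta=(1-s)x_j+sx_{j+1}$. Then $sz_{j+1}/((1-s)z_j)=i\theta$ with $\theta$ real. Put $V=(1-s)z_j(1+i\theta)$, $u=u_k(j)$ and $u'=u_k(j+1)$. Since $1/\Gamma_k$ is affine,
$$
V\Gamma_k(\zeta)-u=\frac{i\theta u}{u'+i\theta u}\,(u'-u).
$$
The fraction has modulus at most one. Take $W=V/G_z(\zeta)$ and expand $\psi$ in the columns. $\square$

A Herglotz function is a holomorphic self-map of the upper half-plane. An example is $G_\psi$ when $\psi\ne0$ and all $z_i\psi_i\ge0$. If $\pm G$ is Herglotz and $\zeta_0$ is fixed, then $h_G=\operatorname{Re}\sqrt{\mp iG}\,/\,|G(\zeta_0)|^{1/2}$ is positive and harmonic, and
$$
h_G(\zeta_0)\le1,\qquad |G(\zeta)|\le2h_G(\zeta)^2|G(\zeta_0)|. \tag{3}
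$$
The same applies to $1/G$. This device comes from the classical proof of Kolmogorov's theorem on conjugate functions.

**Lemma 2.4.** *There is an absolute constant $C_0$ with the following property. Let $a\ne b$, and let $\Gamma$ be a nonconstant real Möbius function that is finite at the nodes. Let $\zeta_0\in\Omega_{ab}$ have image equidistant from $\Gamma(x_a)$ and $\Gamma(x_b)$. Given a positive harmonic function $h$ on the upper half-plane, call a step $j$ between $a$ and $b$ visible if $h\le C_0h(\zeta_0)$ at some point of $\Omega_j$. Then*
$$
\sum_{j\text{ visible}}|\Gamma(x_{j+1})-\Gamma(x_j)|\ge\tfrac12|\Gamma(x_b)-\Gamma(x_a)|.
$$

*Proof.* After a hyperbolic isometry we may assume $\Gamma(x)=x$, $x_a=0$ and $x_b=1$. Follow the arcs from $0$ until $\operatorname{Im}\zeta=1$ or $|\operatorname{Re}\zeta|=1$.

In the first case, the current step has length at least $2$ and is visible by Harnack's inequality.

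In the second case, the arcs pass over all of $(0,1)$ or all of $(-1,0)$ at heights at most $1$. By the weak-type maximal inequality for Poisson integrals [10, Ch. I], the set of $s\in(-1,1)$ with $\sup_{0<r\le1}h(s+ir)>C_0h(\zeta_0)$ has measure at most $1/2$ for large $C_0$. Almost every remaining point of the covered interval lies under a visible step. $\square$

## 3 Optimal preconditioning in Cauchy algebras

### 3.1 The quadratic form

Since $T_n(\cdot)$ is a positive operator, it suffices to treat one symbol satisfying (1). Put $A=T_n(f)$ and $\mathcal E(g)=g^TAg$, and extend vectors by zero to $\mathbb Z$. For $\alpha>2$ we take $f=|t|^\alpha$. For $\alpha\le2$ we take $f=\sum_{d\ge1}\omega_d(2-2\cos dt)$, so that
$$
\mathcal E(g)=\sum_{i<j}\omega_{j-i}(g_i-g_j)^2 .
$$
Here $\omega_d=d^{-1-\alpha}$ if $\alpha<2$. If $\alpha=2$, then $\omega_1=1$ and the other weights vanish. We write $\mathcal E_J$ for the part of the sum with $i,j$ in an interval $J$, and $\bar g(J)$ for the mean of $g$ on $J$. Unless stated otherwise, $c$ and $C$ depend only on the data in (1).

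A *bump of width $N$* is a vector $\phi((j-j_0)/N)$, where $\phi\ge0$ is a fixed smooth function with compact support. Its energy is at most $CN^{1-\alpha}$. For $\alpha\le2$ we also use three standard inequalities.

* Poincaré's inequality is
$$
\sum_{j\in J}(g_j-\bar g(J))^2\le C|J|^\alpha\mathcal E_J(g). \tag{4}
$$
* If $\alpha>1$, applying (4) on dyadically shrinking intervals gives
$$
(g_i-g_j)^2\le C|i-j|^{\alpha-1}\mathcal E_{[i,j]}(g). \tag{5}
$$
* Let the vectors $b_i$ be uniformly bounded and supported in intervals of length $\asymp h$ with bounded overlap. Treating the distances below and above $h$ separately gives
$$
\mathcal E\Bigl(\sum_i a_ib_i\Bigr)\le C\sum_ia_i^2\bigl(\mathcal E(b_i)+h^{1-\alpha}\bigr). \tag{6}
$$

### 3.2 Construction of preconditioners

**Theorem 3.1.** *There is one sequence of orthogonal Cauchy-like matrices $K_n$ such that $\operatorname{cond}\bigl(\mathcal P_{K_n}(T_n(f))^{-1}T_n(f)\bigr)$ is bounded for every $f$ satisfying (1) with $\alpha<1$. If $\alpha=1$, then $\kappa_n(f)=O(\log^2n)$.*

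*Proof.* Bisect $\{1,\dots,n\}$ repeatedly into nearly equal intervals. Let $V_l$ consist of the vectors that are constant on the intervals of generation $l$. These have length $\asymp h_l=n2^{-l}$. Put $V_{-1}=0$, and let $Q_l$ project onto $V_l\ominus V_{l-1}$. The Haar matrix $K_n^0$ is a tree of $2\times2$ gates, so $K_n^0\in\mathcal C$. It diagonalizes $P=\sum_lh_l^{-\alpha}Q_l$.

We recall the usual comparison of $P$ with $A$. First,
$$
\|Q_lg\|^2\le\operatorname{dist}(g,V_{l-1})^2\le Ch_l^{-1}\sum_{0<j-i\le Ch_l}(g_i-g_j)^2,
$$
and summation gives $P\le CA$. Next, a shift by $d$ changes $Q_lg$ by at most $C\min(1,d/h_l)^{1/2}\|Q_lg\|$. Therefore
$$
\mathcal E(g)\le C\sum_{d=1,2,4,\dots}\Bigl(\sum_l\min\bigl\{(d/h_l)^{\frac{1-\alpha}2},(h_l/d)^{\frac\alpha2}\bigr\}\,h_l^{-\alpha/2}\|Q_lg\|\Bigr)^2 .
$$
Schur's test gives $A\le CP$ for $\alpha<1$, and $A\le C(\log n)^2P$ for $\alpha=1$.

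Choose an orthogonal Cauchy-like $K_n$ with $\|K_n-K_n^0\|\le1/n$. The eigenvalues of $P$ lie in $[1/n,C]$. Replacing its eigenvectors by the columns of $K_n$ therefore gives a matrix $P'\in\mathbb A(K_n)$ with $cP\le P'\le CP$. For $\alpha<1$ we obtain $cP'\le T_n(f)\le CP'$. The map $\mathcal P_{K_n}$ is positive and fixes $P'$, so the same inequalities hold for $\mathcal P_{K_n}(T_n(f))$. $\square$

For $\alpha>1$, the jumps of long Haar vectors are too expensive. We use Haar bases only on cells of moderate length, and join adjacent cells by overlapping orthogonal windows. The windows are in the spirit of [9], and the estimates follow the usual Jackson–Bernstein scheme [8].

**Theorem 3.2.** *If (1) holds with $1<\alpha\le2$, then $\kappa_n(f)=O(n^\gamma\log^2n)$, where $\gamma=2\alpha(\alpha-1)/(3\alpha-1)$.*

*Proof.* Let $n$ be large and put
$$
r=n^{\alpha/(3\alpha-1)},\qquad q=\lceil r^{\alpha-1}\rceil,\qquad \ell=\lceil r^{2-\alpha}\rceil,\qquad H=r^2=o(n).
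$$
Divide the indices into *bricks* of length $\ell$, and group the bricks into *blocks* of $q$ bricks. The last brick and the last block absorb the remainders. Declare some interior blocks to be *ramps*, so that they split the other indices into intervals of length $\asymp H$.

On a ramp, let $\phi$ take on the $i$th brick the value
$$
\tfrac12(1+\cos\pi s_i+\sin\pi s_i),\qquad s_i=(i-\tfrac12)/q .
$$
Since $4\phi(1-\phi)=-\sin2\pi s_i$, the vectors $\phi$ and $1-\phi$, both supported on the ramp, are orthogonal. Their squared norms are $\asymp r$.

For each interval left by the ramps, form a *cell*. It is the ordered list consisting of $1-\phi$ from the ramp on the left, the indicators of the blocks of the interval, and $\phi$ from the ramp on the right. The two end cells have only one ramp.

We build $K$ in three stages.

1. In each brick, apply the Haar transform and pass on the normalized indicator of the brick.
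2. In each block, apply a gate from Lemma 2.1(i). It passes on the normalized indicator of the block or, in a ramp, the normalized vectors $\phi$ and $1-\phi$.
3. Bisect each cell repeatedly. Following this tree upwards, use $2\times2$ gates that pass on the normalized sum of the vectors in each part.

Outputs that are not passed on are columns of $K$. Adjacent cells share exactly one gate, so the network is a tree and $K\in\mathcal C$.

The vectors present at successive levels span spaces $\mathbb R^n=V_0\supset\dots\supset V_{s-1}$, where $s=O(\log n)$. Each $V_l$ is also spanned by columns of $K$. It has an orthogonal basis of bounded vectors that sum to $\mathbf 1$. These vectors have bounded total variation and squared norm $\asymp h_l$, and they lie in intervals of length $\asymp h_l$ with bounded overlap. Up to constants, $h_l$ runs through
$$
1,2,4,\dots,\ell;\qquad r,2r,4r,\dots,H.
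$$
Let $V_s$ be $V_{s-1}$ without the vectors of the two end cells, and let $V_{s+1}=0$. Put $h_s=H$ and $h_{s+1}=n$.

Approximate $g$ by using local means as coefficients in this partition of unity. Then (4) gives
$$
\operatorname{dist}(g,V_l)^2\le Ch_l^\alpha\mathcal E(g).
$$
For $l=s,s+1$ we also apply (4) to intervals extending beyond $[1,n]$, where $g=0$.

Since $\sum_d d\,\omega_d<\infty$, vectors of bounded variation have bounded energy. By (6), $\mathcal E(g)\le C\|g\|^2/h_l$ on $V_l$.

A basis vector of $V_s$ changes only along two ramps, through $O(q)$ jumps of size $O(1/q)$ at spacing $\ell$. Pairs at distance less than $\ell$ contribute $O(1/q)$ to its energy, and the other pairs contribute $O(r^{1-\alpha})=O(1/q)$. Hence $\mathcal E(g)\le C\|g\|^2/(qH)$ on $V_s$.

Let $Q_l$ project onto $V_l\ominus V_{l+1}$, and put $P=\sum_lh_{l+1}^{-\alpha}Q_l$. The two sets of estimates give
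$$
P\le C(\log n)A,\qquad A\le C(\log n)\max\Bigl\{H^{\alpha-1},\ \frac{r^\alpha}{\ell},\ \frac{n^\alpha}{qH}\Bigr\}P .
$$
All three terms in the maximum are $\asymp r^{2\alpha-2}=n^\gamma$. $\square$

### 3.3 The obstruction for zeros of order greater than one

From now on $K$ is orthogonal Cauchy-like, and
$$
P=\sum_k\lambda_ku_ku_k^T,\qquad \lambda_1\le\dots\le\lambda_n,\qquad P\le A\le\kappa P. \tag{7}
$$
The argument has two parts. No column can stay flat on a long interval, so the constant vector has to be handed over many times from some columns to others. Each handover then has a minimal cost.

**Lemma 3.3.** *Let $\alpha>1$. Suppose that a multiple $z$ of a column takes values in $[1/3,5/3]$ on an interval $J$ of length $N$. Then $N\le C_*\kappa^{1/(\alpha-1)}$ if $\alpha\le2$, and $N\le C_*\kappa^{2/\alpha}$ if $\alpha>2$.*

*Proof.* We may assume that $N$ is large. Take $z$ as pivot, and let $J'$ be the middle half of $J$. Choose bumps $\chi_0,\chi_1,\chi_2$ of width $N$ as follows: $\chi_0$ is supported in $J$ and equals $1$ on $J'$, while $\chi_1,\chi_2$ have disjoint supports in $J'$.

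Let $x_a,x_b$ be the extreme nodes with indices in $J'$. Put $X=|x_b-x_a|$, and let $\zeta_0$ be the top of $\Omega_{ab}$. Then
$$
|G_{\chi_0}(\zeta_0)|\le CN/X,\qquad \operatorname{Im}G_{\chi_p}(\zeta_0)\ge cN/X\quad(p=1,2).
$$
Apply Lemma 2.4 with $\Gamma(x)=x$ and $h=h_{G_{\chi_0}}+h_{1/G_{\chi_1}}+h_{1/G_{\chi_2}}$. By (3), there are $j\in J'$ and $\zeta\in\Omega_j$ with $|G_{\chi_0}(\zeta)|\le C|G_{\chi_p}(\zeta)|$ for $p=1,2$. For one of these $p$ we have $\chi_p(j)=0$. Lemma 2.3 then gives
$$
1-\delta_j(\chi_0)\le C\delta_j(\chi_p).
$$
So $\delta_j(\chi)\ge c$ for one of the three bumps $\chi$.

Put $s=N^{-\alpha}$, and let $d$ be the difference of the coordinate vectors $j+1$ and $j$. We use the Cauchy–Schwarz inequality, (7), and the standard inequality $T_n(g)^{-1}\le T_n(1/g)$ for $g>0$:
$$
\delta_j(\chi)^2\le\chi^T(P+sI)\chi\cdot d^T(P+sI)^{-1}d\le CN^{1-\alpha}\kappa\int_{-\pi}^{\pi}\frac{t^2\,dt}{|t|^\alpha+\kappa s}.
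$$
The integral is at most $C$ if $\alpha\le2$, and at most $C(\kappa s)^{2/\alpha-1}$ if $\alpha>2$. Both claims follow. $\square$

**Lemma 3.4.** *If $\alpha\le2$ and $n\ge2$, then every $\psi$ satisfies*
$$
\sum_{1\le i<j\le n}\omega_{j-i}\,\delta_{ij}(\psi)^2\le C\kappa(\log n)^2\mathcal E(\psi).
$$

*Proof.* This is the Rademacher–Menshov argument. In the form $u_k(j)=v_jw_k/(x_j-y_k)$, relabel the columns by increasing $y_k$ and choose their signs so that $w_k>0$. The quantity $(u_k(i)-u_k(j))/w_k$ is a rational function of $y_k$ with two poles and at most one zero. So the indices $k$ split into at most four intervals of constant sign. Each of these is a union of $O(\log n)$ disjoint dyadic intervals.

For a dyadic interval $I$, put $\psi^I=\sum_{k\in I}|\hat\psi_k|u_k$. Then
$$
\delta_{ij}(\psi)^2\le C\log n\sum_I(\psi^I_i-\psi^I_j)^2 .
$$
Each index lies in $O(\log n)$ dyadic intervals, so (7) gives $\sum_I\mathcal E(\psi^I)\le C\kappa(\log n)\mathcal E(\psi)$. $\square$

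**Lemma 3.5.** *Let $1<\alpha\le2$ and let $n$ be large. Suppose that $\psi=1$ on an interval $J$ with $|J|>C_*\kappa^{1/(\alpha-1)}$. Then*
$$
\eta:=\sum_{i<j,\ i,j\in J}\omega_{j-i}\,\delta_{ij}(\psi)^2\ge c\,\kappa^{-1/2}(\log n)^{-7}.
$$

*Proof.* Put $D=\lceil C_1\log n\rceil$, where $C_1$ will be fixed in Step 4. Until then, the constants do not depend on $C_1$ once $n$ is large. We may assume $\eta\le D^{-4}$, since otherwise we are done. Writing $\delta_{ij}=\delta_{ij}(\psi)$, we then have $\delta_j\le D^{-2}$ for all steps in $J$.

*Step 1: choice of the pivot.* Let $a$ be the first index of $J$, and put
$$
S=\sum_k|\hat\psi_ku_k(a)|\ge1,\qquad \pi_k=|\hat\psi_ku_k(a)|/S,\qquad r_k(j)=u_k(j)/u_k(a).
$$
Thus $\pi$ is a probability vector and $\delta_{ij}=S\sum_k\pi_k|r_k(i)-r_k(j)|$.

In the original Cauchy-like form, $1/r_k(j)$ is an affine function of $\tau_k=1/(x_a-y_k)$ for each $j$. Let $\tau_{k_0}$ be a median of the $\tau_k$ under $\pi$, and take $z=r_{k_0}$ as pivot.

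Suppose that $\delta_{ai},\delta_{aj}\le S/9$. By Markov's inequality, the conditions
$$
r_k(i),r_k(j)\in[1/3,5/3],\qquad |r_k(i)-r_k(j)|\le7\delta_{ij}/S
$$
fail on a set of mass at most $\frac16+\frac16+\frac17<\frac12$. So they hold for some $\tau_k\le\tau_{k_0}$ and for some $\tau_k\ge\tau_{k_0}$. The affine dependence yields
$$
z_i,z_j\in[1/3,5/3],\qquad |1/z_i-1/z_j|\le63\,\delta_{ij}/S. \tag{8}
$$
By Lemma 3.3 there is a first $b\in J$ with $\delta_{ab}>S/10$. The steps are small, so (8) holds throughout $[a,b]$.

Now pass to the form (2), and put $\delta'_{ij}=\sum_k|\hat\psi_k|\,|\Gamma_k(x_i)-\Gamma_k(x_j)|$. By (8),
$$
\delta'_{ij}\le C\delta_{ij}\qquad(a\le i,j\le b). \tag{9}
$$
Since $\psi_a=\psi_b=z_a=1$, we have $|1/z_b-1|\le\delta'_{ab}$. Hence
$$
S/10<\delta_{ab}\le z_b\delta'_{ab}+S|z_b-1|\le4S\delta'_{ab}.
$$
Replace $b$ by an index of $[a,b]$ that maximizes $\delta'_{aj}$. We still have $\delta'_{ab}\ge1/40$.

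*Step 2: test vectors.* For $k\ne k_0$ define
$$
d_k=|\hat\psi_k|\,|\Gamma_k(x_b)-\Gamma_k(x_a)|,\qquad \Theta_k=\frac{\Gamma_k-\Gamma_k(x_a)}{\Gamma_k(x_b)-\Gamma_k(x_a)}.
$$
Either $\Theta_k$ or $-\Theta_k$ is Herglotz. One of these two classes, say $\mathcal S$, has $M=\sum_{k\in\mathcal S}d_k\ge\delta'_{ab}/2$. Put
$$
F=M^{-1}\sum_{k\in\mathcal S}d_k\Theta_k,\qquad t_j=F(x_j).
$$
Then $\pm F$ is Herglotz, $t_a=0$ and $t_b=1$. On $[a,b]$ we have $|t_j|\le2$ and $|t_i-t_j|\le C\delta_{ij}$. Each $\Theta_k$ maps semicircles to semicircles, so
$$
|F(\zeta)-t_j|\le C\delta_j\le 1/D\qquad(\zeta\in\Omega_j,\ a\le j<b). \tag{10}
$$

For an integer $q\notin\{0,D\}$, define $\chi_q(j)=\max(0,1-|Dt_j-q|)$ on $[a,b]$, and $\chi_q=0$ elsewhere. Call $q$ a *level* if $\chi_q\ne0$. There are at most $5D$ levels, and each $G_q:=G_{\chi_q}$ is Herglotz.

We have $\mathcal E_{[a,b]}(\chi_q)\le CD^2\eta$, and $\chi_q$ vanishes at $a$ and $b$. By (5), the pairs with one index outside $[a,b]$ cost at most a further factor $C\log n$. Thus $\mathcal E(\chi_q)\le CD^2\eta\log n$.

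Call a step $j\in[a,b)$ *bad* if $\delta_j(\chi_q)>\varepsilon$ for some level $q$. Here $\varepsilon=c_1D^{-4}$ with a small constant $c_1$. By Lemma 3.4,
$$
\#\{\text{bad steps}\}\le C\kappa\eta D^{11}(\log n)^3. \tag{11}
$$

*Step 3: few levels dominate.* Say that the level $p$ *dominates* at $\zeta$ if
$$
|G_p(\zeta)|\ge|G_z(\zeta)|/n\quad\text{and}\quad |G_p(\zeta)|\ge2|G_q(\zeta)|\ \text{ whenever }|q-p|\ge2 .
$$
We claim that at most $C\log n$ levels dominate somewhere on $\Omega_{ab}$.

By symmetry, consider the half of $\Omega_{ab}$ next to $x_a$. There the quantity $\rho=|x_b-x_a|\,|\zeta-x_a|/|\zeta-x_b|$ is comparable to both $\operatorname{Im}\zeta$ and $|\zeta-x_a|$, and $\log\rho$ is hyperbolic arclength. Therefore
$$
\rho|G_p|\le Cn,\qquad \rho|G_z|\ge\rho\operatorname{Im}G_z\ge c.
$$
The Schwarz–Pick lemma gives $|G_p'/G_p|\le1/\operatorname{Im}\zeta$, so $\rho|G_p|$ is nondecreasing in $\rho$.

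For each dominating level of a fixed parity, choose a point where it dominates, and order these points by $\rho$. The dominating value $\rho|G_p|$ at least doubles from one point to the next. It stays in $[c/n,Cn]$, which proves the claim.

*Step 4: the bad steps carry the variation.* Fix $k\in\mathcal S$, and let $\zeta_k\in\Omega_{ab}$ be the base point of Lemma 2.4 for $\Theta_k$. Let $p^*$ maximize $|G_p(\zeta_k)|$. Apply that lemma with
$$
h=h_{1/G_z}+\frac1D\sum_q\bigl(h_{G_q}+h_{1/G_q}\bigr)+\sum_{p\in\{0,D,p^*,p^*\pm1\}}h_{1/(F-p/D)} .
$$
Here all functions are normalized at $\zeta_k$, so $h(\zeta_k)\le16$.

Suppose that some visible step $j$ is not bad. Take $\zeta\in\Omega_j$ with $h(\zeta)\le16C_0$, and let $p$ be an integer nearest to $Dt_j$. If $p\notin\{0,D\}$, Lemma 2.3 gives
$$
|WG_p(\zeta)|\ge\tfrac14,\qquad |WG_z(\zeta)|\le C,\qquad |WG_q(\zeta)|\le\varepsilon\quad(|q-p|\ge2).
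$$
By (3), each $|G_q|$ changes by at most a factor $CD^2$ between $\zeta$ and $\zeta_k$, and $|G_z(\zeta_k)|\le C|G_z(\zeta)|$. For small $c_1$, the level $p$ therefore dominates at $\zeta_k$. In particular, $|p-p^*|\le1$.

Whether or not $p\in\{0,D\}$, (3) and (10) now give
$$
|F(\zeta_k)-p/D|\le C/D. \tag{12}
$$
By Step 3, only $C\log n$ values of $p$ arise as $k$ varies.

We bound the weight of the indices $k$ satisfying (12) for a fixed $p$. Along the whole of $\Omega_{ab}$ we have $\Theta_k=\rho/(\rho\mp i\rho_k)$, where $\rho_k=\rho(\zeta_k)$ and the sign is the same for all $k\in\mathcal S$. Let $\rho'\le\rho''$ be the extreme values of $\rho_k$ among the indices in question. The expression
$$
(\operatorname{Re}\Theta_k+|\operatorname{Im}\Theta_k|)(\rho'')-(\operatorname{Re}\Theta_k-|\operatorname{Im}\Theta_k|)(\rho')
$$
is nonnegative for every $k\in\mathcal S$. It is at least $1$ when $\rho'\le\rho_k\le\rho''$. Sum it with weights $d_k$ and use (12) at the two extreme points. The total weight of these indices is then at most $CM/D$.

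Fix $C_1$ so large that all the indices $k$ having a visible step that is not bad have total weight at most $M/2$. For the other indices, every visible step is bad. Lemma 2.4, (9) and (11) give
$$
\frac1{320}\le\frac M4\le\sum_{j\text{ bad}}\delta'_{j,j+1}\le C\bigl(\eta\cdot\#\{\text{bad steps}\}\bigr)^{1/2}\le C\kappa^{1/2}\eta\,(\log n)^7.\qquad\square
$$

**Theorem 3.6.** *Assume (1), and let $n$ be large. If $1<\alpha\le2$, then $\kappa_n(f)\ge cn^\gamma/\log^4n$. If $\alpha>2$, then $\kappa_n(f)\ge cn^{\alpha/3}$.*

*Proof.* Assume (7), and first let $\alpha\le2$. Since $\gamma<\alpha-1$, we may suppose that $\kappa^{1/(\alpha-1)}$ is at most a small multiple of $n$. Let $\psi$ be a bump of width $n$ that equals $1$ on the middle half of $[1,n]$. Lemma 3.5 applies on $cn\kappa^{-1/(\alpha-1)}$ disjoint intervals. Summing and using Lemma 3.4, we get
$$
cn\,\kappa^{-1/(\alpha-1)}\kappa^{-1/2}(\log n)^{-7}\le C\kappa(\log n)^2n^{1-\alpha}.
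$$
This says that $\kappa^{\alpha/\gamma}\ge cn^\alpha(\log n)^{-9}$. The first claim follows because $\gamma/\alpha\le2/5$.

Now let $\alpha>2$. We have $\mathcal E(u_1)\le\kappa\lambda_1\le C\kappa n^{-\alpha}$. Jensen's inequality on the Fourier side gives
$$
\sum_j(u_1(j+1)-u_1(j))^2\le C\kappa^{2/\alpha}n^{-2}.
$$
Let $N$ be the least integer greater than $C_*\kappa^{2/\alpha}$. If $N>n$ we are done. Otherwise, divide $[1,n]$ into intervals with lengths between $N$ and $2N$. By Lemma 3.3, on each of them the oscillation of $u_1$ exceeds half of the maximum of $|u_1|$. Hence $1\le CN^2\kappa^{2/\alpha}n^{-2}$, which is the second claim. $\square$

**Example 3.7 (The discrete Laplacian).** For $f=2-2\cos t$, Theorems 3.2 and 3.6 give $\kappa_n(f)=n^{4/5+o(1)}$. The construction uses cells of length about $n^{4/5}$ and ramps of length about $n^{2/5}$. By Lemma 3.3, an orthogonal Cauchy-like transform with a constant column cannot do better than order $n$.

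### 3.4 The obstruction for a zero of order one

For $\alpha=1$ the energy does not control individual entries, so we use compactness. Regard a vector on an interval $J$ as a step function on $(0,1)$, and let $|J|\to\infty$. If the $L^2$ norms and the energies $\mathcal E_J$ stay bounded, then (4) gives a subsequence converging in $L^2$. By Fatou's lemma, the limit lies in $H^{1/2}(0,1)$.

A $\{0,1\}$-valued function in $H^{1/2}(0,1)$ is constant [11]. By Lipschitz truncation, every real function in this space has connected essential range.

**Theorem 3.8.** *If (1) holds with $\alpha=1$, then $\kappa_n(f)\to\infty$.*

*Proof.* Suppose that (7) holds with a fixed $\kappa$ along a sequence $n\to\infty$. Constants may now depend on $\kappa$ and on the subsequences chosen, but not on $n$. The min–max principle gives $\lambda_k\asymp k/n$: use (4) for the lower bound, and (6) with disjoint bumps for the upper bound. Put $m=\lfloor\sqrt n\rfloor$ and $L=n/m$.

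*Step 1: two columns on different scales.* Divide $[1,n]$ into intervals $Q$ with lengths between $\varepsilon L$ and $2\varepsilon L$. By (4), replacing $u_1,\dots,u_m$ by their means on these intervals causes a total squared error at most $C\varepsilon m$. For a small fixed $\varepsilon$, Lemma 2.2 gives
$$
\sum_Q|Q|\max_{k\le m}\bar u_k(Q)^2\ge m/200 .
$$
Each term is at most $1$. So at least $m/400$ intervals admit a vector $z=\pm u_k$, with $k\le m$, such that $\bar z(Q)\ge L^{-1/2}/20$.

A bump of width $n$ can approximate $\mathbf 1$ to any fixed relative accuracy. Its squared distance from the span of $u_1,\dots,u_{m_0}$ is at most $Cn/m_0$. Hence, for a large fixed $m_0$, all but $m/1000$ intervals admit a column $u=u_l$, with $l\le m_0$, such that $|\bar u(Q)|\ge cn^{-1/2}$.

Enlarge each $Q$ to an interval $J\subset[1,n]$ of length $\lceil500L\rceil$. These intervals have bounded overlap. By averaging, we can choose $Q$ with both preceding properties and with
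$$
\mathcal E_J(u)\le\frac C{mn},\qquad \sum_k\min\{1,(m/k)^3\}\,\mathcal E_J(u_k)\le\frac CL. \tag{13}
$$

Put $U=u/\bar u(Q)$ and $Z=\sqrt L\,z$. Both have bounded energy. On the rescaled $J$ we have $U\to1$ in $L^2$ and, along a subsequence, $Z\to Z_\infty\in H^{1/2}$. The limit has mean at least $1/20$ on a subinterval, and $\int Z_\infty^2\le1/500$. Its essential range therefore contains $[1/22,1/20]$. In particular, $u$ and $z$ come from different columns for large $n$.

*Step 2: poles inside the range.* Take $z$ as pivot, with $x_j=Z_j/U_j$ in (2). Let $\mu$ be the probability measure with mass $z_j^2$ at $x_j$. Fix an interval $I=[p,q]\subset(1/22,1/20)$ with $p<q$, and let $I'$ be its middle fifth.

Choose tent functions $\varphi_1,\varphi_2$ with disjoint supports in $I'$. By Step 1, the integrals $\mu(\varphi_i)$ stay bounded away from zero. Define
$$
\varphi=\frac{\varphi_1}{\mu(\varphi_1)}-\frac{\varphi_2}{\mu(\varphi_2)},\qquad g_j=z_j\varphi(x_j).
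$$
Then $g\perp z$ and $\|g\|\ge\mu(|\varphi|)=2$. The map $(U,Z)\mapsto Z\varphi(Z/U)$, extended by zero at $U=0$, is uniformly Lipschitz. So $\mathcal E(g)\le C/L$, and $\sum_{k>\Lambda m}\hat g_k^2\le1$ for a large fixed $\Lambda$.

If $y_k\notin I$, then $\Gamma_k$ has constant sign on $I'$ and varies there by a factor at most $3/2$. Let $g^0$ be the unit vector obtained by restricting $z$ to the rows with $x_j\in I'$. Since $\mu(\varphi)=0$, we get $|\hat g_k|\le\frac14\|g\|\,|\hat g^0_k|$. These columns thus carry at most $\|g\|^2/16$.

Consequently $\sum_{k\in\mathcal S}\hat g_k^2\ge2$, where $\mathcal S=\{k\le\Lambda m:y_k\in I\}$. On the other hand, $u_k\perp z$ gives
$$
|\hat g_k|=\Bigl|w_k\int\frac{\varphi(x)-\varphi(y_k)}{x-y_k}\,d\mu(x)\Bigr|\le C|w_k|.
$$
So the measure $\nu$ with mass $w_k^2$ at $y_k$, $k\in\mathcal S$, has total mass at least $4\beta|I|$ for a constant $\beta>0$.

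Let $t$ maximize $\nu([y,\infty))+\beta y$ over $y\in[p,q+|I|]$. The value at $p$ exceeds every value beyond $q$, so $t\in I$. By maximality,
$$
\nu([t,x))\ge\beta(x-t)\qquad(t<x\le t+|I|). \tag{14}
$$

*Step 3: a jump of bounded energy.* Let $\chi$ be a Lipschitz function with values in $[0,1]$, supported in $[1/2,2]$, and with $\chi(1)=1$. Put $F_j=\chi(U_j)\mathbf 1_{\{x_j>t\}}$. We claim that
$$
(F_i-F_j)^2\le C\Bigl((U_i-U_j)^2+(Z_i-Z_j)^2+L\sum_{k\in\mathcal S}(u_k(i)-u_k(j))^2\Bigr). \tag{15}
$$
The only case needing proof is when $U_i,U_j\in[1/2,2]$, $x_i\le t<x_j$, and the first two terms on the right are small. Then $x_i$ and $x_j$ are close to $t$, and $Z_i,Z_j\ge c$. For $y_k\in[t,x_j)$, the entries $u_k(i)$ and $u_k(j)$ have opposite signs. By (14), the last term of (15) is at least
$$
\frac{Z_j^2\,\nu([t,x_j))}{(x_j-t)^2}\ge c .
$$
This proves (15).

By (13) and (15), $\mathcal E_J(F)$ is bounded. Pass to a subsequence with $t\to t_\infty\in I$ and $F\to F_\infty\in H^{1/2}$. Since $U\to1$, the limit takes only the values $0$ and $1$. It equals $1$ where $Z_\infty>t_\infty$ and $0$ where $Z_\infty<t_\infty$. Both sets have positive measure, which is a contradiction. $\square$

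Theorems 3.1, 3.6 and 3.8 together give the threshold.

**Corollary 3.9.** *Let $f$ satisfy (1). There exist orthogonal Cauchy-like matrices $K_n$ and positive definite $P_n\in\mathbb A(K_n)$ with bounded $\operatorname{cond}(P_n^{-1}T_n(f))$ if and only if $\alpha<1$.*

## 4 Conclusion

Although they fail the Korovkin test, Cauchy algebras contain spectrally equivalent preconditioners for symbols comparable to $|t|^\alpha$ precisely when $\alpha<1$. For $1<\alpha\le2$, the best attainable condition number is determined up to logarithmic factors. The upper bounds use nodes clustered on many scales, and the limiting matrices in $\mathcal C$ can be used directly in their place. Some questions remain open.

* What is the exact growth of $\kappa_n(f)$ for $\alpha=1$ and for $\alpha>2$?
* Can the logarithmic factors be removed for $1<\alpha\le2$?
* Does the threshold move for complex unitary Cauchy-like transforms, or for a larger fixed displacement rank?
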